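# Embedding and Compressing VC Classes of Exponential Deficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deficiency $D$ of a VC-$d$ class is the number of concepts by which it falls short of Sauer's bound. Rubinstein, Rubinstein & Bartlett embedded every such class in a maximum class of VC dimension $d+D$, a linear increase as long as $D=O(d)$. We ask how large the deficiency may really be before linear embeddings fail, and show that the threshold is exponential in $d$. Dimension $2d$ suffices whenever $D<2^{d-1}$, and dimension $(d+1)\lceil D^{1/d}\rceil$ suffices for every $D\ge1$. No super-exponential bound on $D$ guarantees a linear embedding, even into ample classes. Codes for localised errors give classes of deficiency below $4^d$ whose dimension must nearly double. We then prove that the deficiency of a maximal class is local: its missing cubes are confined to $D$ sets of at most $d+2+\log_2D$ coordinates. This yields compression schemes of size $d+3\log_2D+7$, counting side information.

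## 1 Introduction

A class of VC dimension $d$ in the binary $n$-cube has at most $\Phi_d(n)=\sum_{i\le d}\binom ni$ concepts, by Sauer's Lemma. The classes attaining this bound are called maximum, and they have sample compression schemes of size $d$ [12]. Floyd & Warmuth [12] proposed to prove the Sample Compression conjecture, which asks for schemes of size $O(d)$ in general, by placing each VC-$d$ class inside a maximum class of dimension $O(d)$.

This cannot always be done. Chase *et al.* [8] found VC-$d$ classes that need dimension $2^d-1$, even when the host class is only required to be ample. General compression bounds have come from other methods. Moran & Yehudayoff [15] obtained size $2^{O(d)}$, and Cai *et al.* [6] obtained $O(d^2\log^2d)$. Zhou, Rong & Lin [21] survey recent $O(d^2)$ bounds and prove stronger ones for classes with few concepts.

In the positive direction, Rubinstein, Rubinstein & Bartlett [17] introduced the deficiency $D=\Phi_d(n)-|C|$ of a class $C$. They proved that $C$ embeds in a maximum class of dimension $d+D$, and so compresses to that size. We know of no later improvement in terms of $D$. Their theorem gives linear embeddings for $D=O(d)$, while the examples of [8] have deficiency doubly exponential in $d$. Our question is where in this range the change occurs: *how deficient must a class be to escape linear embedding?*

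We show that linear embeddings are guaranteed exactly when $D\le2^{O(d)}$. For every positive integer $t$ we embed $C$ in a maximum class of dimension at most $td+\lfloor D/t^{d-1}\rfloor$. The case $t=1$ is the theorem of [17], which discards coordinates until the projection becomes maximum. We instead split the coordinates into $t$ parts with maximum projections, and complete the product of these projections. Conversely, deficiency $c^d$ can force dimension $\Omega(d\log c/\log\log c)$. The proof applies the topological method of [8, 9] to a product class.

Smaller exponentials also have a cost. For every $c>1$, deficiency $c^d$ can force the dimension up by a constant factor, and for $c=4$ the factor is at least $2-o(1)$. These examples come from codes for localised errors [3]. They live in cubes of dimension at most $2d$, and can stand in for the doubling construction of [17], which we find to be in error (Remark 2).

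For compression, the dependence on $D$ can be made logarithmic over its whole range. We prove that all the $d$-cubes missing from a maximal class have their directions inside a few small sets. Floyd's scheme can be run away from these sets, and describing the exceptions costs little. The resulting size is $d+O(\log D)$. Combined with [21], the same argument gives size $O(d\log(2+d^{-1}\log D))$, with no dependence on the number of concepts or coordinates.

**Organisation.** Section 2 fixes notation and lists the known facts that we use. The embedding theorem is proved in Sect. 3, and its converse in Sect. 4. Section 5 constructs the examples in small cubes. Section 6 locates the deficiency of a maximal class, and Sect. 7 applies this to compression. Section 8 states what remains open.

## 2 Background and Definitions

Throughout, $d\ge1$, and $\log$ is to base two. A *class* is a subset $C\subseteq\{0,1\}^n$, and $p_S(C)$ is its projection onto $S\subseteq[n]$. The class *shatters* $S$ if $p_S(C)=\{0,1\}^S$. The largest size of a shattered set is $\mathrm{VC}(C)$, with $\mathrm{VC}(\emptyset)=-1$.

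### 2.1 Special Concept Classes

For an integer $a\ge-1$, call $C$ *$a$-maximum* if $\mathrm{VC}(C)\le a$ and $|C|=\Phi_a(n)$. This includes the empty class for $a=-1$ and the whole cube for $a\ge n$. A class is *maximal* if adding any concept raises its VC dimension. It is *ample*, or extremal, if it shatters exactly $|C|$ sets.

**Definition 1.** Let $n\ge d$ and $\mathrm{VC}(C)\le d$. The *deficiency* of $C$, relative to $d$, is $\Phi_d(n)-|C|$. Let $E(d,D)$ be the least $m$ such that, for all $n$, every such class of deficiency at most $D$ lies in a maximum class of VC dimension at most $m$.

Adding one concept raises the VC dimension by at most one. Any class in Definition 1 therefore extends to a maximal class of VC dimension exactly $d$, with no greater deficiency. So $E(d,D)$ is unchanged if only maximal VC-$d$ classes are considered.

We use the standard outcome of shifting.

**Lemma 1** ([1, 13]). *For every class $C$ there is a family $\Sigma\subseteq2^{[n]}$, closed under taking subsets, with $|\Sigma|=|C|$ and $|\Sigma\cap2^S|\le|p_S(C)|$ for every $S\subseteq[n]$.*

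### 2.2 Cubes and Reductions

A *$T$-cube* is a subcube whose free coordinates, or *directions*, form the set $T$. Its fixed values on $[n]\setminus T$ are its *anchor*. The *reduction* $C^T$ is the set of anchors of the $T$-cubes contained in $C$. If $C^T$ shatters $S$, then $C$ shatters $S\cup T$. In particular, a VC-$d$ class contains at most one $T$-cube for each $d$-set $T$.

For a single coordinate $z$ we have
$$|C|=|p_{[n]\setminus\{z\}}(C)|+|C^z|.\tag{1}$$
By (1) and Sauer's Lemma, if $C$ is $a$-maximum with $a\ge0$, then this projection is $a$-maximum and $C^z$ is $(a-1)$-maximum [20].

**Lemma 2** ([4, 5]). *The number of sets $T$ for which $C$ contains a $T$-cube is at most $|C|$.*

The *cubical complex* $Q(C)\subseteq[0,1]^n$ is the union of the solid cubes whose vertices all lie in $C$. Its dimension is at most $\mathrm{VC}(C)$. Its $1$-skeleton is the *graph* of $C$.

**Lemma 3** ([2, 7]). *Maximum classes are ample. The complement of an ample class is ample, and so is its intersection with any subcube. If $A$ is ample and nonempty, then $Q(A)$ is contractible; in particular the graph of $A$ is connected.*

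### 2.3 Compression Schemes

A *sample* of $C$ is a pair $(S,y)$ with $y\in p_S(C)$. A *compression scheme* maps each sample to a subset of its labelled examples together with a finite bit string. From these alone, a reconstruction map must produce a vertex of the $n$-cube that agrees with $y$ on $S$. As in [8], the *size* is the largest total number of examples and bits used. The schemes for maximum classes in [12] need no bits, so neither do schemes obtained by embedding.

## 3 Embedding Classes of Large Deficiency into Maximum Classes

This section proves the following.

**Theorem 1.** *Let $C\subseteq\{0,1\}^n$ have VC dimension at most $d$ and deficiency $D$, and let $t$ be a positive integer.*

1. *$C$ lies in a maximum class of VC dimension at most $td+\lfloor D/t^{d-1}\rfloor$.*
2. *Suppose that $\Phi_{d-1}(n-1)-|C^z|\le\Delta$ for every coordinate $z$, and that $t^{d-1}\ge3d\Delta$. Then $C$ lies in a maximum class of VC dimension at most $td$.*

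*In particular, $E(d,D)\le2d$ for $D<2^{d-1}$, and $E(d,D)\le(d+1)\lceil D^{1/d}\rceil$ for all $D\ge1$.*

Part 2 restricts only the deficiencies of the reductions, so it allows $D$ to grow with $n$.

We need one proposition about products and one about projections. The first rests on a known consequence of lifting (*cf.* [17, 18]), whose short proof we include.

**Lemma 4.** *Every $a$-maximum class $M$ is the term $M_a$ of a chain $M_{-1}\subseteq M_0\subseteq M_1\subseteq\cdots$ in which each $M_j$ is $j$-maximum.*

*Proof.* Suppose $N\subseteq N'$ are $(j-1)$-maximum and $j$-maximum classes in the $(n-1)$-cube. Then
$$[N',N]=(N'\times\{0\})\cup(N\times\{1\})$$
is $j$-maximum. Indeed, its size is $\Phi_j(n)$. If it shatters $S$, then either $n\notin S$ and $N'$ shatters $S$, or $n\in S$ and $N$ shatters $S\setminus\{n\}$.

It suffices to take one step up and one step down from $M$. We use induction on $n$, the case $n=0$ being trivial.

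To step up, let $N=p_{[n-1]}(M)$ and choose an $(a+1)$-maximum class $N'\supseteq N$. Then $M\subseteq[N',N]$.

To step down when $a\ge1$, let $N'$ be the reduction of $M$ along coordinate $n$, and choose an $(a-2)$-maximum class $N\subseteq N'$. Then $[N',N]\subseteq M$. When $a=0$, take the empty class. ∎

**Proposition 1.** *If $M$ is $a$-maximum and $N$ is $b$-maximum, with $a,b\ge0$, then $M\times N$ lies in an $(a+b)$-maximum class.*

*Proof.* Let $V$ and $W$ be the disjoint coordinate sets of $M$ and $N$. Take chains $(M_j)$ and $(N_j)$ from Lemma 4. Put
$$\varphi(x)=\min\{j:x\in M_j\},\qquad\psi(y)=\min\{j:y\in N_j\},$$
$$M^\star=\{(x,y):\varphi(x)+\psi(y)\le a+b\}.$$
Clearly $M\times N\subseteq M^\star$. Exactly $\binom{|V|}j$ points have $\varphi=j$, and exactly $\binom{|W|}j$ have $\psi=j$. Vandermonde's identity gives $|M^\star|=\Phi_{a+b}(|V|+|W|)$.

Now take $I\subseteq V$ and $J\subseteq W$ with $|I|+|J|=a+b+1$. Some pattern on $I$ is missed by $M_{|I|-1}$, and every $x$ with that pattern has $\varphi(x)\ge|I|$. Likewise, some pattern on $J$ forces $\psi(y)\ge|J|$. No element of $M^\star$ carries both patterns. Hence $\mathrm{VC}(M^\star)\le a+b$. ∎

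**Proposition 2.** *Let $C$ have VC dimension at most $d$ and deficiency $D$. There is a family $\mathcal H$ of at most $D$ sets of size $d$ with the following properties.*

- *If $S$ contains no member of $\mathcal H$, then $p_S(C)$ lies in a $d$-maximum class on $S$.*
- *Each coordinate $z$ belongs to at most $\Phi_{d-1}(n-1)-|C^z|$ members of $\mathcal H$.*

*Proof.* Take $\Sigma$ from Lemma 1. Its members are shattered by $C$, so they have size at most $d$. Let $\mathcal H$ consist of the $d$-sets outside $\Sigma$. Then $|\mathcal H|\le D$.

Suppose $S$ contains no member of $\mathcal H$. If $|S|<d$, the whole cube on $S$ is $d$-maximum. Otherwise $\Sigma$ contains every subset of $S$ of size at most $d$. Then $|p_S(C)|\ge\Phi_d(|S|)$, so $p_S(C)$ is itself $d$-maximum.

By Lemma 1 and (1), at least $|C^z|$ members of $\Sigma$ contain $z$. There are $\Phi_{d-1}(n-1)$ sets of size at most $d$ containing $z$, and the second property follows. ∎

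*Proof (of Theorem 1).* We colour the hypergraph $\mathcal H$ at random, following Erdős [10]. Give each coordinate one of $t$ colours, uniformly and independently. Each member of $\mathcal H$ is monochromatic with probability $t^{1-d}$.

For part 1, some colouring has at most $\lfloor D/t^{d-1}\rfloor$ monochromatic members. Remove one coordinate from each of them, and call the removed set $V_0$. The remaining colour classes $V_1,\dots,V_t$ contain no member of $\mathcal H$. By Proposition 2,
$$C\subseteq\{0,1\}^{V_0}\times N_1\times\cdots\times N_t,$$
where $N_i$ is $d$-maximum on $V_i$. The first factor is $|V_0|$-maximum. Repeated use of Proposition 1 places the product in a $(td+|V_0|)$-maximum class.

For part 2, each member of $\mathcal H$ meets at most $d\Delta$ members, itself included. We have $e\,t^{1-d}d\Delta\le1$, so the Lovász Local Lemma [11] gives a colouring with no monochromatic member. Argue as before with $V_0=\emptyset$.

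The final assertions follow from part 1 with $t=2$ and $t=\lceil D^{1/d}\rceil$. ∎

## 4 Inembeddability Beyond Exponential Deficiency

We now show that the exponential range cannot be extended. Chase *et al.* [8] use a class of $L$ concepts with a coordinate for every subset of those concepts. We keep $L$ fixed and take a large power of this class, so that the deficiency stays exponential in $d$. The topological argument is theirs, adapted to a product; Chornomaz, Moran & Waknine [9] develop such arguments through the spherical dimension.

**Theorem 2.** *Let $2\le a\le d$ be integers and let $L=2^a$. There is a class of VC dimension at most $d$ and deficiency at most $(3\cdot2^L)^d$, all of whose ample superclasses have VC dimension at least $dL/(8a)$.*

*Proof.* **The class.** Put $r=\lfloor d/a\rfloor\ge d/(2a)$. The coordinates are the pairs $(j,S)$ with $j\in[r]$ and $S\subseteq[L]$. For each $(i_1,\dots,i_r)\in[L]^r$, the class $C$ has a concept taking the value $1$ at $(j,S)$ exactly when $i_j\in S$.

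Since $|C|=L^r\le2^d$, we have $\mathrm{VC}(C)\le d$. The number of coordinates $n=r2^L$ satisfies $d\le n\le d2^L$. So the deficiency is at most $\Phi_d(n)\le(en/d)^d\le(3\cdot2^L)^d$.

**Mapping a polytope into the host.** Let $A\supseteq C$ be ample, of VC dimension $m$. Let $\Pi$ be the product of $r$ copies of the probability simplex on $[L]$. Its faces are indexed by tuples $I=(I_1,\dots,I_r)$ of nonempty subsets of $[L]$.

Let $A(I)$ consist of the concepts of $A$ that take the value $1$ at $(j,S)$ whenever $I_j\subseteq S$, and the value $0$ whenever $I_j\cap S=\emptyset$. This is the intersection of $A$ with a subcube, and it contains a concept of $C$. By Lemma 3, $Q(A(I))$ is contractible. Moreover $A(I)$ grows as the face $I$ grows.

Extending over faces in order of dimension, we obtain a continuous map $f:\Pi\to Q(A)$ that sends each face $I$ into $Q(A(I))$.

**Separating antipodes.** Consider tuples $y=(y_1,\dots,y_r)$ of vectors in $\mathbb R^L$, each with coordinate sum zero. Write $y_j^+$ for the positive part of $y_j$. The tuples with $\max_j\|y_j^+\|_1=1$ form the unit sphere of a normed space of dimension $r(L-1)$. Map this sphere to $\Pi$ by
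$$h(y)_j=y_j^++(1-\|y_j^+\|_1)(1,0,\dots,0).$$

Given $y$, choose $j$ with $\|y_j^+\|_1=1$, and let $S$ be the support of $y_j^+$. Then $h(y)_j$ is supported on $S$, while $h(-y)_j$ is supported off $S$. So coordinate $(j,S)$ equals $1$ at $f(h(y))$ and $0$ at $f(h(-y))$. Thus $f\circ h$ identifies no antipodal pair.

The complex $Q(A)$ has dimension at most $m$, so it embeds in $\mathbb R^{2m+1}$. The Borsuk–Ulam theorem gives $2m+1\ge r(L-1)$. Since $L\ge4$, it follows that $m\ge rL/4\ge dL/(8a)$. ∎

This answers our question.

**Corollary 1.** *Let $(D_d)$ be a sequence of positive integers. Then $E(d,D_d)=O(d)$ if and only if $D_d\le2^{O(d)}$. The same holds for embeddings into ample classes. Quantitatively, for $c\ge48$ and $d\ge\log\log c$,*
$$\frac{d\log(c/3)}{16\log\log c}\le E(d,c^d)\le(d+1)\lceil c\rceil.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with the largest $a$ satisfying $3\cdot2^{2^a}\le c$. Then $2\le a\le\log\log c$ and $2^a>\frac12\log(c/3)$.

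If $D_d^{1/d}$ is bounded, the upper bound is $O(d)$. If it is unbounded, then for each $c$ we have $D_d\ge c^d$ for infinitely many $d$, and the lower bound makes $E(d,D_d)/d$ unbounded. Both bounds apply to ample hosts. ∎

## 5 Inembeddability in Small Cubes

Theorem 2 is informative only for large $c$. The next construction covers every $c>1$.

**Theorem 3.** *Let $k\ge1$ and $n=d+k+1$, and suppose that $d-k\ge2+2\sqrt{n\ln n}$. There is a class $C\subseteq\{0,1\}^n$ of VC dimension at most $d$ and deficiency at most $n^2\Phi_k(n)$, all of whose ample superclasses have VC dimension at least $d+k$.*

The complement of $C$ will contain a $k$-cube in every set of directions, yet none of its components will vary in all coordinates. To keep the components apart, regard a $T$-cube as the possible outputs of a channel that may corrupt the positions in $T$, where $T$ is known to the sender. This is the localised-error model of Bassalygo, Gelfand & Pinsker [3]. We borrow from that theory the device of giving each message several random codewords.

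*Proof.* **Choosing codewords.** For each $i\in[k+1]$ form a list of $n$ words. All words are independent, and those in list $i$ are uniform subject to having $i$th coordinate $0$.

Give each $k$-set $T$ the colour $i=\min([n]\setminus T)$, which lies in $[k+1]$. A word $w$ in list $i$ *serves* $T$ if, for every word $w'$ in another list,
$$|\{z\notin T:w_z\ne w'_z\}|-|\{z\in T:w_z\ne w'_z\}|\ge2.\tag{2}$$

Fix $T$ and condition on the other lists. Coordinate $i$ contributes a nonnegative amount to the left side of (2). The other $n-1$ contributions are independent, each lies in an interval of length one, and their sum has mean $(d-k)/2$. By Hoeffding's inequality, (2) fails for a given pair $w,w'$ with probability at most
$$\exp\big(-(d-k-2)^2/(2n)\big)\le n^{-2}.$$

There are $kn\le n^2/2$ words $w'$. So each word of list $i$ serves $T$ with probability at least $1/2$, independently under the conditioning. The probability that no word serves $T$ is at most $2^{-n}$. Since $\binom nk<2^n$, we can fix the lists so that every $T$ is served.

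**The class.** Let $Q_T$ be the $T$-cube through a word serving $T$. Let $X$ be the union of these cubes, and let $C$ be its complement. The anchors supply a missing pattern on every $(d+1)$-set, so $\mathrm{VC}(C)\le d$.

The deficiency of $C$ is $|X|-\Phi_k(n)$. The set $X$ is covered by at most $n^2$ Hamming balls of radius $k$, which gives the stated bound.

**Components of the complement.** Let $Q_T$ and $Q_{T'}$ have different colours, with serving words $w$ and $w'$. By (2), the function
$$x\mapsto\mathrm{dist}(x,w')-\mathrm{dist}(x,w)$$
is at least $2$ on $Q_T$ and at most $-2$ on $Q_{T'}$. It changes by at most $2$ along an edge. So the two cubes neither meet nor are adjacent.

Each component of $X$ therefore consists of cubes of a single colour $i$. Coordinate $i$ is identically zero on that component.

**Excluding an ample host.** Suppose $A\supseteq C$ is ample with $\mathrm{VC}(A)\le n-2$. Then $A$ misses a pattern on every $(n-1)$-set, so its complement has an edge in every direction. That complement lies in $X$, and it is connected by Lemma 3. This contradicts the previous step. ∎

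**Corollary 2.** *We have $E(d,4^d)\ge2d-O(\sqrt{d\log d})$. For every $c>1$ there is $\alpha>0$ such that $E(d,c^d)\ge(1+\alpha)d$ for all large $d$.*

*Proof.* For the first claim take $k=d-2-\lceil2\sqrt{2d\ln(2d)}\rceil$, with $d$ large. Then $n\le2d$, so the deficiency is below $4^d$.

For the second, choose $0<\alpha<1$ with $(2e/\alpha)^\alpha<c$, and take $k=\lceil\alpha d\rceil$. For large $d$, Theorem 3 applies and $n^2\Phi_k(n)\le4d^2(2e/\alpha)^k\le c^d$. ∎

*Remark 1.* Theorem 3 applies once $d\ge(n+1)/2+\sqrt{n\ln n}$, and the leading term $n/2$ is best possible. This follows from the argument given for the $6$-cube in [17]. If $n\ge2d+2$, the complement of a VC-$d$ class contains two cubes anchored on disjoint sets. They share a vertex, and together they contain all its neighbours. The class then lies in a Hamming ball of radius $n-2$, which is $(n-2)$-maximum.

*Remark 2.* Section 6 of the arXiv version of [17] asserts that the following class needs dimension $2d$. Let $d$ be even, and split $n>2d+2$ coordinates as evenly as possible into sets $A$ and $B$. On each $(d+1)$-set, forbid the all-zero pattern if most of the set lies in $A$, and the all-one pattern otherwise.

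This class in fact lies in a $d$-maximum class. Suppose a concept has $u$ zeros in $A$ and $v$ ones in $B$. If $u>d/2$, the concept has at most $d$ zeros in total, so $u+|B|-v\le d$ and hence $v>u$. It then has more than $d/2$ ones in $B$ and $|A|-u+v>d$ ones in total, which is forbidden. So $u\le d/2$, and by symmetry $v\le d/2$. The class is contained in a Hamming ball of radius $d$.

Theorem 3 recovers the factor two asymptotically, in cubes of dimension about $2d$. In much larger cubes, [8] gives a far greater increase.

## 6 Locating the Deficiency of a Maximal Class

A $d$-maximum class contains a $T$-cube for every $d$-set $T$. A single missing concept can destroy all of these cubes: the $n$ unit vectors form a VC-$1$ class of deficiency one with no edges. We show that maximal classes behave much better.

**Theorem 4.** *Let $C$ be a maximal VC-$d$ class of deficiency at most $D$, where $D\ge1$. There are at most $D$ sets $Z_i\subseteq[n]$, each of size at most $d+2+\lfloor\log D\rfloor$, such that $C$ contains a $T$-cube for every $d$-set $T$ that lies in no $Z_i$.*

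The proof starts from the polynomial proof of Sauer's Lemma [14, 19]. It uses multiplication operators as in Mourrain's commutation criterion for border bases [16]. Our task is to control what happens when these operators fail to commute.

Identify real functions on the cube with multilinear polynomials, and write $x_T=\prod_{z\in T}x_z$. Let $P$ be the space of polynomials of degree at most $d$. Let $K\subseteq P$ consist of those that vanish on $C$.

For each $(d+1)$-set $U$ choose a pattern $\sigma_U\notin p_U(C)$, and put
$$g_U=\prod_{z\in U}(x_z+\sigma_U(z)-1).$$
This polynomial is nonzero exactly at the points with pattern $\sigma_U$. The common zeros of the $g_U$ form a class of VC dimension at most $d$ containing $C$. By maximality,
$$C=\{x\in\{0,1\}^n:g_U(x)=0\text{ for all }U\}.\tag{3}$$

For each coordinate $z$ define a linear map $X_z:P\to P$ as follows. For $|T|\le d$ and $U=T\cup\{z\}$, set
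$$X_zx_T=\begin{cases}x_U&\text{if }|U|\le d,\\x_U-g_U&\text{if }|U|=d+1.\end{cases}$$

**Lemma 5.** *The polynomial $X_zf$ agrees with $x_zf$ on $C$, and involves only $x_z$ and the variables of $f$. Also $X_z^2=X_z$. Every function on $C$ is the restriction of an element of $P$, and $\dim K$ equals the deficiency of $C$.*

*Proof.* The first assertion is immediate on monomials.

Let $\pi$ be the linear map on polynomials of degree at most $d+1$ that fixes $P$ and kills every $g_U$. Then $X_zf=\pi(x_zf)$. For $z\in U$ we have $x_zg_U=\sigma_U(z)g_U$, so $X_z$ fixes $x_U-g_U$. It also fixes each monomial of $P$ containing $x_z$. Hence $X_z^2=X_z$.

The restrictions of $P$ to $C$ include the constants and are closed under multiplication by each $x_z$. So they include all functions on $C$, and $\dim K=\Phi_d(n)-|C|$. ∎

Call a polynomial $(X_yX_z-X_zX_y)x_T$ a *local relation*. By Lemma 5, it belongs to $K$ and involves at most $d+2$ variables. Let $K_0$ be the span of the local relations, and define
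$$K_{j+1}=K_j+\sum_zX_zK_j.$$

**Proposition 3.** $K=\bigcup_jK_j$.

*Proof.* Write $K_\infty$ for the union. Each $X_z$ preserves $K$, so $K_\infty\subseteq K$.

On $P/K_\infty$ the maps $X_z$ induce commuting idempotents, which can be diagonalised simultaneously. The functionals on $P$ that vanish on $K_\infty$ are therefore spanned by nonzero functionals $\lambda$ satisfying
$$\lambda\circ X_z=a_z\lambda\quad\text{for all }z,$$
where $a\in\{0,1\}^n$ depends on $\lambda$.

Fix such a $\lambda$. Building up a monomial one variable at a time gives $\lambda(x_T)=x_T(a)\lambda(1)$ for $|T|\le d$. After scaling, $\lambda$ is evaluation at $a$. For a $(d+1)$-set $U=T\cup\{z\}$ with $|T|=d$, we get
$$x_U(a)-g_U(a)=\lambda(X_zx_T)=a_z\lambda(x_T)=x_U(a).$$
So every $g_U$ vanishes at $a$, and $a\in C$ by (3).

Hence every functional vanishing on $K_\infty$ vanishes on $K$. This gives $K\subseteq K_\infty$. ∎

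The chain $K_0\subseteq K_1\subseteq\cdots$ might seem to need about $D$ steps to fill $K$. The key point is that $\log D$ steps suffice.

**Proposition 4.** *$K$ has a basis of polynomials that each involve at most $d+2+\lfloor\log D\rfloor$ variables.*

*Proof.* Put $K_{-1}=0$, $G_j=K_j/K_{j-1}$ and $G=\bigoplus_{j\ge0}G_j$. By Proposition 3, $\dim G=\dim K\le D$.

Each $X_z$ induces a map $Y_z$ on $G$ that takes $G_j$ into $G_{j+1}$. For $f\in K_j$, both $X_z^2f=X_zf$ and $(X_yX_z-X_zX_y)f$ lie in $K_{j+1}$, so they vanish in $G_{j+2}$. Thus
$$Y_z^2=0,\qquad Y_yY_z=Y_zY_y.$$
Write $Y_R=\prod_{z\in R}Y_z$. It follows that $G_j$ is spanned by the elements $Y_Rf$, where $|R|=j$ and $f$ is a local relation.

Suppose $Y_Rf\ne0$. We claim that the elements $Y_Sf$ with $S\subseteq R$ are linearly independent. Given a nontrivial relation $\sum_S\beta_SY_Sf=0$, choose an inclusion-minimal $S$ with $\beta_S\ne0$, and apply $Y_{R\setminus S}$. Every other set with nonzero coefficient meets $R\setminus S$, so its term vanishes. We are left with $\beta_SY_Rf=0$, a contradiction. The claim shows that $2^{|R|}\le D$.

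Choose a basis of $G$ from among the elements $Y_Rf$. Lift each one to $K$ by applying the maps $X_z$, $z\in R$, to $f$ in any order. The lifts form a basis of $K$, and each involves at most $d+2+|R|$ variables. ∎

*Proof (of Theorem 4).* Let the $Z_i$ be the variable sets of the basis in Proposition 4. Let $T$ be a $d$-set lying in none of them, and let $\lambda(f)$ denote the coefficient of $x_T$ in $f$. Then $\lambda$ vanishes on $K$, so there are weights $w_c$ with
$$\lambda(f)=\sum_{c\in C}w_cf(c)\qquad(f\in P).$$

Fix $z\notin T$. The polynomial $X_zx_{T'}$ involves only the variables in $T'\cup\{z\}$, so it can contain $x_T$ only when $T'=T$. Hence $\lambda\circ X_z=q_z\lambda$ for some number $q_z$. This says that
$$\sum_{c\in C}w_c(c_z-q_z)f(c)=0\qquad(f\in P).$$
By Lemma 5, $w_c(c_z-q_z)=0$ for every $c$. As this holds for all $z\notin T$, the concepts of nonzero weight lie in a single $T$-cube.

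The indicator function of any pattern on $T$ belongs to $P$, and $\lambda$ takes the value $\pm1$ on it. So each pattern on $T$ is carried by a concept of nonzero weight. The whole $T$-cube therefore lies in $C$. ∎

*Remark 3.* If all projections of $C$ onto at most $d+2$ coordinates are $d$-maximum, then $K_0=0$, and Proposition 3 shows that $C$ is maximum. This is a counterpart, for projections, of the iterated-reduction characterisation in [17]. Theorem 4 extends that local-to-global principle to positive deficiency.

## 7 An Application to Compression

**Theorem 5.** *Every class of VC dimension at most $d$ and deficiency at most $D$, where $D\ge1$, has a compression scheme of size at most $d+3\lfloor\log D\rfloor+7$.*

A scheme for a class serves all its subclasses, so we may assume that $C$ is maximal of VC dimension $d$. Put $\ell=\lfloor\log D\rfloor$ and $s=d+2+\ell$, and take the sets $Z_i$ from Theorem 4.

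Call a $d$-set $T$ *absent* if $C$ has no $T$-cube. Every absent set lies in some $Z_i$. Call a concept *stray* if it lies in no $d$-cube of $C$.

**Lemma 6.** *There are at most $D2^s$ absent sets and at most $D2^s$ stray concepts.*

*Proof.* The $Z_i$ have at most $D2^s$ subsets in total, which gives the first bound.

Let $C'$ be the union of the $d$-cubes of $C$. If $|R|\le d$ and $R$ lies in no $Z_i$, then no $d$-set containing $R$ is absent, so $C'$ contains an $R$-cube. By Lemma 2, $|C'|\ge\Phi_d(n)-D2^s\ge|C|-D2^s$. ∎

Next consider a $(d-1)$-set $R$, and let $b_R$ be the number of absent sets containing it. The reduction $C^R$ has VC dimension at most one, so it has at most $n-d+2$ vertices. Its graph has exactly one edge in direction $z$ if $R\cup\{z\}$ is not absent, and none otherwise. A cycle would repeat a direction, so the graph is a forest, as in [17]. It has $n-d+1-b_R$ edges, and therefore
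$$C^R\text{ has at most }b_R+1\text{ components.}\tag{4}$$

Whenever $b_R\ge1$ and $C^R\ne\emptyset$, there are at most $2b_R$ components. We can then fix vertices
$$v(R,z,\varepsilon)\in C^R\qquad(R\cup\{z\}\text{ absent},\ \varepsilon\in\{0,1\})$$
so that every component contains one of them.

Say that a cube *fits* a sample if one of its vertices agrees with the sample.

**Proposition 5.** *For every sample $(S,y)$ with $|S|\ge d$, at least one of the following holds.*

- **(a)** *A $T$-cube of $C$ fits the sample, for some $d$-set $T\subseteq S$.*
- **(b)** *One of the chosen vertices $v(R,z,\varepsilon)$ agrees with $y$ on $S\setminus R$.*
- **(c)** *A stray concept agrees with the sample.*

*Proof.* If no $d$-cube of $C$ fits, then (c) holds. Otherwise choose a fitting $d$-cube whose direction set $T$ minimises $|T\setminus S|$. If $T\subseteq S$, then (a) holds.

So let $u\in T\setminus S$ and $R=T\setminus\{u\}$. The cube gives an edge of $C^R$ whose endpoints agree with $y$ on $S\setminus R$. Let $\Gamma$ be the component containing this edge.

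We claim that $\Gamma$ has no edge with direction in $S$. Otherwise, walk from the given edge to a nearest such edge, with direction $z$. No coordinate of $S$ changes on the way. So the corresponding $(R\cup\{z\})$-cube fits the sample, contradicting the choice of $T$.

Thus every vertex of $\Gamma$ agrees with $y$ on $S\setminus R$. If $b_R$ were zero, then by (4) the component $\Gamma$ would have an edge in every direction outside $R$. This is impossible, since $|S|>|R|$. Hence $b_R\ge1$, so $\Gamma$ contains a chosen vertex and (b) holds. ∎

Case (a) is the mechanism of the scheme for maximum classes [12]. It remains to encode the other two cases cheaply.

*Proof (of Theorem 5).* A sample with fewer than $d$ examples is kept whole, with the empty bit string. For other samples apply Proposition 5.

**Case (a).** Keep the $d$ examples on $T$ and send the empty string. The reconstruction is the vertex of the unique $T$-cube of $C$ that has these labels.

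**Case (b).** Choose $i$ with $R\cup\{z\}\subseteq Z_i$, and keep the examples on $J=R\cap S$. Send the following, in order:

1. the bit $0$;
2. the index $i$, in $\ell+1$ bits;
3. one bit for each element of $Z_i\setminus J$, saying whether it belongs to $R$;
4. the position of $z$ in $Z_i\setminus R$, in $\ell+2$ bits, which suffices since $|Z_i\setminus R|\le\ell+3$;
5. the bit $\varepsilon$.

The reconstruction map sees $J$, so it can parse the string and recover $R$, $z$ and $\varepsilon$. It outputs $v(R,z,\varepsilon)$ outside $R$, the kept labels on $J$, and zeros on $R\setminus J$. This agrees with the sample.

The examples and item 3 together cost $|Z_i|\le s$. The total is at most $s+2\ell+5=d+3\ell+7$.

**Case (c).** Send the bit $1$, followed by the index of the stray concept. By Lemma 6 this takes at most $1+(\ell+1)+s=d+2\ell+4$ bits. ∎

Proposition 5 also turns any compression bound for classes with few concepts into one for classes of small deficiency.

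**Corollary 3.** *Suppose every class of VC dimension at most $d$ with at most $4\cdot8^dD^2$ concepts has a scheme of size $k$, where $D\ge1$. Then every class of VC dimension at most $d$ and deficiency at most $D$ has a scheme of size $\max\{d,k\}+1$.*

*Proof.* As before, assume $C$ is maximal. Let $C_0\subseteq C$ consist of the stray concepts and the vertices of the $R$-cubes with anchors $v(R,z,\varepsilon)$. Each absent set accounts for at most $2d$ such cubes, each of size $2^{d-1}$. By Lemma 6,
$$|C_0|\le D2^s(1+d2^d)\le4\cdot8^dD^2.$$
In cases (b) and (c) the sample is a sample of $C_0$. One bit selects between a scheme for $C_0$ and the rule for case (a) and short samples. ∎

The preprint [21, Corollary 4] gives schemes of size $O(d\log(2+d^{-1}\log N))$ for classes of VC dimension at most $d$ with $N$ concepts. With that result, Corollary 3 gives size
$$O\big(d\log(2+d^{-1}\log D)\big)$$
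at deficiency $D$. This is subquadratic in $d$ whenever $\log\log D=o(d)$. Nothing else in this paper depends on [21].

## 8 Conclusion

A bound on the deficiency guarantees linear embeddings into maximum or ample classes precisely when it is at most exponential in the VC dimension. The range previously known was linear. For compression, the locality of the deficiency in maximal classes replaces the additive cost $D$ by $O(\log D)$, at the price of using side information.

Two quantitative problems remain. First, at deficiency $c^d$ the worst-case factor of increase lies between $\Omega(\log c/\log\log c)$ and $O(c)$, and we have not closed this gap. Second, for $D\le d$ we have not improved the embedding bound $d+D$. We do not know whether $E(d,D)=d+O(\log D)$, or even whether subexponential deficiency always permits dimension $(1+o(1))d$. By Corollary 2, the latter statement could not be extended to deficiency $c^d$ for any $c>1$.
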